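# Mobility restrictions, aggregate activity and the complexity of ESIRD equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing equilibria in the ESIRD epidemic mean field game of Fabbri, Federico, Fiaschi and Gozzi. The epidemic parameters, the discount rate and a smooth aggregate activity function are held fixed. The input is a pre-announced calendar of mobility costs and the coefficients of the returns to mobility, written in binary.

Suppose that the disease can kill, that activity has positive derivatives in mobility, and that the utility of death is low enough. Then it is PPAD-hard to compute an $\varepsilon$-equilibrium, with $\varepsilon$ in binary, or to predict equilibrium mobility within $1/3$. Deciding whether the equilibrium is unique is coNP-hard. The hard instances have exponentially small returns to mobility.

If nobody dies, or if activity is constant, an $\varepsilon$-equilibrium can be computed in polynomial time.

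*Keywords:* mean field game, ESIRD, recursive construction, PPAD, multiple equilibria.

*JEL Classification:* C62, C63, C73, I1.

## 1. Introduction

We prove a computational lower bound for the ESIRD model of Fabbri et al. (2021). In this model, forward-looking agents choose how much to move for production and for consumption during a susceptible-infected-recovered-deceased epidemic. Their choices determine both contagion and aggregate economic activity.

Fabbri et al. prove that an equilibrium exists. They also give a forward recursion that reduces the search for one to a search for three numbers, the initial values of being susceptible, infected and recovered. In their simulations these numbers are found by repeated trials, and they leave uniqueness open. Since there are only three unknowns, one may hope for an efficient search procedure and an efficiently checkable criterion for uniqueness.

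Under standard complexity assumptions, neither exists in general (Theorem 4.1). This holds for every fixed choice of epidemic parameters with positive mortality, provided that activity has positive derivatives in mobility and the utility of death is low enough. The policies we use depend only on the date and on the agent's health status. The returns to mobility are part of the input, and Section 6 discusses this restriction.

We also locate the source of the difficulty. Since utility is logarithmic, aggregate activity does not change the marginal utility of moving. It matters only because future activity changes the value of staying alive, and hence the cost of infection. If mortality is zero or activity is constant, this channel is closed, and the forward recursion becomes a polynomial-time algorithm (Theorem 4.2).

When the channel is open, the cost of infection approximately obeys a second-order recursion that runs backward in time. A calendar of costs on production mobility can make this recursion evaluate any Boolean circuit. Consumption mobility then records the results in the stocks of infected and recovered agents, which carry them forward in time.

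The paper contributes to two literatures. The first studies equilibrium behavior in epidemics. Elie et al. (2020) prove existence in an SIR mean field game. Olson and Reluga (2026) prove uniqueness in an SI game by a search over one initial value. McAdams et al. (2023) obtain multiple equilibria when the activity of others raises the benefit of one's own. We know of no earlier computational lower bound for the ESIRD model or for these related games.

The second literature studies the complexity of equilibria. Yardim et al. (2024) prove PPAD-completeness for mean field games in which the state space and the dependence on the population are part of the input. The closest work in method is Deligkas et al. (2020). Building on Mehta (2018), they embed a planar fixed point problem in circuits of constant width, and then in polymatrix games on trees with twenty actions per player. In both papers the reduction designs the interactions between players. Here the four states, the law of contagion and the activity function are given in advance, and the computation must fit into one scalar recursion with feedback of a fixed sign. Hardness of uniqueness goes back to Gilboa and Zemel (1989) for bimatrix games.

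Several tools are borrowed. We reduce from the problem of Chen and Deng (2009) and use the sampling device of Daskalakis et al. (2009) and Chen et al. (2009). Storing a computation in the digits of two real numbers follows Moore (1990), and undoing it afterwards follows Bennett (1973). Bournez et al. (2026) prove related hardness results for narrow neural networks.

Sections 2 and 3 describe the model and the agent's problem. Section 4 states the results and Section 5 presents the construction. Section 6 discusses its limits and Section 7 concludes. The longer proofs are in the Appendix.

## 2. The model with a calendar of restrictions

### 2.1. Utility and epidemic dynamics

Time is $t=0,1,\dots$. The shares of susceptible, infected and recovered agents are $S_t,I_t,R_t$. A living agent chooses production and consumption mobility $\vartheta=(\vartheta_p,\vartheta_c)\in[0,1]^2$. A *profile* $\bar\vartheta(t,k)$ gives the choice of the population at each date and for each status $k\in\{S,I,R\}$.

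The dead receive zero utility. A living agent of status $k$ receives

$$u=z_t-M+\ln(A_0^k+A_1^k\vartheta_p)+\ln(P_0+P_1\vartheta_c)-\gamma_p(t,k)\vartheta_p-\gamma_c(t,k)\vartheta_c,\tag{1}$$

where

$$z_t=\ln\phi\big(S_t\bar\vartheta_p(t,S),\,I_t\bar\vartheta_p(t,I),\,R_t\bar\vartheta_p(t,R)\big)$$

is the logarithm of aggregate activity. The discount factor is $\delta=1-\rho$.

A susceptible agent becomes infected with probability

$$\tau_t(\vartheta)=I_t\big(\beta_p\bar\vartheta_p(t,I)\vartheta_p+\beta_c\bar\vartheta_c(t,I)\vartheta_c\big).$$

An infected agent recovers with probability $\pi_R$ and dies with probability $\pi_D$. Put $\pi=\pi_R+\pi_D$ and $q=1-\pi$. New infections are $n_t=S_t\tau_t(\bar\vartheta(t,S))$, and

$$S_{t+1}=S_t-n_t,\qquad I_{t+1}=qI_t+n_t,\qquad R_{t+1}=R_t+\pi_RI_t.\tag{2}$$

**Definition 2.1.** A profile is an *$\varepsilon$-equilibrium* if no agent, whatever their status at date $0$, can raise expected discounted utility by more than $\varepsilon$ by deviating from it. An *equilibrium* is a $0$-equilibrium.

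The latter is Definition 5.1 of Fabbri et al. (2021), whose Theorem 5.4 gives existence.

### 2.2. Fixed data and input

The *environment* is fixed throughout. It consists of:

- rational numbers $\rho\in(0,1)$ and $M$;
- rational $\beta_p,\beta_c,\pi_R>0$ and $\pi_D\ge0$, with $\beta_p+\beta_c<1$ and $\pi<1$;
- a rational initial distribution with $S_0,I_0>0$;
- a nondecreasing $C^2$ function $\phi:[0,1]^3\to(0,\infty)$ which, together with its gradient, can be evaluated in time polynomial in the number of digits.

The input is an *economy*. It consists of positive rationals $A_0^k,A_1^k,P_0,P_1$, with $A_i^I\le A_i^S=A_i^R$, and a *calendar* of rational costs satisfying the ranking assumed by Fabbri et al.:

$$0<\gamma_j(t,R)\le\gamma_j(t,S)\le\gamma_j(t,I),\qquad j\in\{p,c\}.\tag{3}$$

The costs are listed date by date up to some date and are constant afterwards. All numbers, including $\varepsilon$, are written in binary, and *size* means total length. An algorithm describes a profile on finitely many dates, with zero mobility afterwards.

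We write $|\cdot|$ for the maximum norm, $a^+=\max(a,0)$, and $[a]_0^1=\min(a^+,1)$.

## 3. The agent's problem and the forward recursion

Let $v_t(k)$ be the value function against a given profile, and let $\xi_t=v_t(S)-v_t(I)$ be the cost of infection. Then $v$ is the unique bounded solution of

$$\begin{aligned}
v_t(S)&=z_t-M+m_t(S)+\delta v_{t+1}(S),\\
v_t(I)&=z_t-M+m_t(I)+\delta\big(qv_{t+1}(I)+\pi_Rv_{t+1}(R)\big),\\
v_t(R)&=z_t-M+m_t(R)+\delta v_{t+1}(R).
\end{aligned}\tag{4}$$

Here $m_t(k)$ is the maximum over $\vartheta$ of the last four terms of (1), from which $\delta\tau_t(\vartheta)\xi_{t+1}$ is subtracted before maximizing when $k=S$.

The maximizer is unique, and we call it the *best reply*. With $\alpha_p=A_1^k/A_0^k$ and $\alpha_c=P_1/P_0$, it is

$$\vartheta_j(t,k)=\left[\frac{1}{\gamma_j(t,k)+\mathbf 1_{k=S}\,\delta\beta_j\bar\vartheta_j(t,I)\,I_t\xi_{t+1}}-\frac1{\alpha_j}\right]_0^1,\tag{5}$$

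read as $1$ when the denominator is not positive. It is Lipschitz in that denominator, with constant $(1+1/\alpha_j)^2$.

An agent keeps their initial status until any given date with positive probability. So a profile is an equilibrium exactly when it equals the best reply at every $(t,k)$.

Algorithm 5.6 of Fabbri et al. solves these equations forward from a guess $v_0$, assuming that a scalar equation has a unique root at each date. The assumption always holds.

**Proposition 3.1.** *For each $v_0\in\mathbb R^3$ there is exactly one solution of (2) and (4), not necessarily bounded, that starts from $v_0$ and whose profile is given by (5). On $|v_0|\le2^N$, its first $T$ terms are Lipschitz in $v_0$ with constant $2^{\mathrm{poly}(\mathrm{size},N,T)}$. They can be computed to $N$ digits in time $\mathrm{poly}(\mathrm{size},N,T)$.*

*Proof.* The choices of infected and recovered agents do not depend on $v$. By (4),

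$$qv_t(S)+\pi_Rv_t(R)-v_t(I)=q\big(m_t(S)+\delta\xi_{t+1}\big)-\pi_D(z_t-M)+\pi_Rm_t(R)-m_t(I).$$

Regard the right side as a function of $\xi_{t+1}$. By (5), $z_t$ is continuous and nonincreasing in $\xi_{t+1}$. The term $m_t(S)$ is a maximum of affine functions with slopes at least $-\delta(\beta_p+\beta_c)$. Hence the right side is continuous and increases with slope at least $\delta q(1-\beta_p-\beta_c)$.

So $\xi_{t+1}$ is uniquely determined and can be found by bisection. Equations (5), (4) and (2) give the other variables. The slope bound also gives $|v_{t+1}|\le C(|v_t|+\sup|u|)$, with $C$ depending only on the environment. On the resulting range, each date contributes a Lipschitz factor of at most $2^{\mathrm{poly}}$. ∎

The only remaining difficulty is to choose $v_0$ so that the solution stays bounded.

## 4. Equilibrium: hardness and tractability

The lower bound uses the following assumption on the environment:

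$$\pi_D>0,\qquad \partial_1\phi>0\ \text{ and }\ \partial_3\phi>0\ \text{ on }[0,1]^3,\qquad M<\ln\phi(0,0,0).\tag{H}$$

**Theorem 4.1.** *Fix any environment satisfying (H).*

*(a) Given an economy and $\varepsilon>0$ in binary, it is PPAD-hard to find an $\varepsilon$-equilibrium.*

*(b) Given an economy, it is PPAD-hard to find a sequence that, for some equilibrium, is within $1/3$ of $\bar\vartheta_c(t,S)$ at all listed dates. For a suitable polynomial $P$, it is also PPAD-hard to find the initial value $v_0$ of some equilibrium within $2^{-P(\mathrm{size})}$.*

*(c) Deciding whether an economy has a unique equilibrium is coNP-hard. There are economies of size polynomial in $n$ with more than $2^n$ equilibria.*

*(d) It is NP-hard to approximate, within any constant factor, the supremum over equilibria of total new infections $\sum_tn_t$.*

The proof is at the end of Section 5.

**Theorem 4.2.** *Fix an environment in which $\pi_D=0$ or $\phi$ is constant. Then an $\varepsilon$-equilibrium can be computed in time polynomial in the size of the economy and in $\log(1/\varepsilon)$.*

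*Proof.* See the Appendix. ∎

Together the two theorems give a dichotomy.

**Corollary 4.3.** *Let $M<0$ and $\phi(x)=1+g(x_1+x_2+x_3)$, with $g\ge0$ rational. Finding an $\varepsilon$-equilibrium takes polynomial time if $g\pi_D=0$, and is PPAD-hard if $g\pi_D>0$.*

The case $g=1$ is the specification in Appendix B of Fabbri et al. One may also take $\rho$, $\beta_p$, $\beta_c$, $\pi_R$, $\pi_D$, $M$ and the initial distribution from their Table 1.

## 5. The construction

### 5.1. Threshold systems in the plane

A *shear* is a map of the form

$$(x_1,x_2)\mapsto\big(x_1+s(x_2-c)^+,\,x_2\big)\qquad\text{or}\qquad(x_1,x_2)\mapsto\big(x_1,\,x_2+s(x_1-c)^+\big),$$

with $s,c$ rational. Its inverse is again a shear.

A *test* is a function $f=aH_1+a'$, where $a\ne0$ and $a'$ are rational and $H_1$ is the first coordinate of a composition $H$ of shears. A test precomposed with a shear or a rational translation is again a test.

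A point is *regular* if both its coordinates are at distance at least $1/30$ from $\mathbb Z$. The *cell* of a point is the pair of integer parts of its coordinates.

**Lemma 5.1.** *From a Boolean circuit $F$ on $\{0,\dots,2^n-1\}^2$ one can compute, in polynomial time, a test $f$ with the following properties.*

*(i) At a regular point of $[0,2^n)^2$, we have $f\ge1$ if $F$ is true on its cell, and $f\le-1$ otherwise.*

*(ii) We have $f\le-1$ on $(-\infty,-1/30]^2$.*

*Proof.* See the Appendix. ∎

**Definition 5.2.** A *threshold system* consists of a point $x^0\in\mathbb Q^2$, tests $f_1,\dots,f_\ell$ and weights $w_1,\dots,w_\ell$. Each weight is a positive rational multiple of $(1,0)$ or of $(0,1)$.

A *solution* is a pair $(x,\theta)\in\mathbb R^2\times[0,1]^\ell$ such that

$$\Big|x-x^0-\sum_i\theta_iw_i\Big|\le\frac1{20},\qquad f_i(x)\ge1\Rightarrow\theta_i=1,\qquad f_i(x)\le-1\Rightarrow\theta_i=0.$$

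A point $x^*=x^0+\sum_i\theta_i^*w_i$, with $\theta^*\in\{0,1\}^\ell$, is *stable* if, on the whole square $|x-x^*|\le1/20$, we have $f_i\ge1$ when $\theta_i^*=1$ and $f_i\le-1$ when $\theta_i^*=0$.

**Proposition 5.3.** *(i) Given a threshold system, it is PPAD-hard to find the vector $\theta$ of some solution within $1/3$.*

*(ii) From a Boolean circuit one can compute, in polynomial time, a threshold system in which $x^0$ is stable with $\theta^*=0$. Each satisfying assignment gives a further stable point, and the vectors $\theta^*$ of all these points are distinct. If the circuit is unsatisfiable, every solution has $\theta=0$.*

*Proof.* See the Appendix. ∎

### 5.2. The recursion for the cost of infection

Put $\omega=\delta(1+q)$ and $b=q/(1+q)^2<1/4$. When the terms $m_t(k)$ are small, (4) gives approximately

$$\xi_{t-1}=\omega\xi_t-\delta^2q\,\xi_{t+1}+\delta\pi_D(z_t-M),$$

and by (5), $z_t$ is a nonincreasing function of $\xi_{t+1}$ with a kink. Rescaling by $\omega^t$ suggests the following definition. A *step* is a map of one of the two forms

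$$x\mapsto\big(x_1-bx_2+k(c-x_2)^+-e,\ x_1\big)\quad(k>0),\qquad x\mapsto(x_1-ax_2-e,\ x_1)\quad(a\ge1).\tag{6}$$

On a bounded set the second form is a case of the first: take $k=a-b$, take $c$ above all values of $x_2$, and replace $e$ by $e+kc$.

A map $H$ is *realizable* if some composition of steps equals $\Lambda H$ for a constant $\Lambda>0$. If $F$ is a step, so is $x\mapsto\Lambda F(x/\Lambda)$. Hence compositions of realizable maps are realizable, and their constants multiply.

**Lemma 5.4.** *Translations, shears, the quarter turn $Q(x)=(-x_2,x_1)$ and the maps $U_s(x)=(x_1+sx_2,x_2)$ are realizable. The number of steps is bounded by an absolute constant. For each sign of $s$, the coefficients are fixed rational functions of $b$ and the parameters.*

*Proof.* Let $D_a(x)=(x_1,ax_2)$, and let $W$ be the step $x\mapsto(x_1-x_2,x_1)$. Then $W^3=-\mathrm{Id}$, so $W^{-1}=W^5$.

For $a\ge1$ the map $WD_a$ is a step, so $D_a$ is realizable. Direct calculation gives

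$$WD_aW^{-1}D_a=aU_{1-a},\qquad U_{-1}W=Q,\qquad QD_aQ^3=aD_{1/a},$$

$$WQ^3=U_1,\qquad D_{1/s}U_1D_s=U_s\quad(s>0).$$

These identities realize, in turn, $U_s$ for $s\le0$, then $Q$, then every $D_a$ with $a>0$, and then every $U_s$.

Applying $W^5$ and then $x\mapsto(x_1-x_2-e,x_1)$ gives a horizontal translation. Conjugation by $Q$ gives the vertical ones.

Let $J_-$ double $x_2$ when it is negative, and let $J_+$ double $x_2$ when it is positive. The first step in (6), with $k=b$ and $c=e=0$, equals $WD_bJ_-$. So $J_-$ is realizable, and so is $J_+=W^3J_-W^3$. Finally,

$$U_{-s}D_{1/2}J_-U_sJ_+(x)=(x_1+sx_2^+,\ x_2).$$

Conjugation by translations and by $Q$ gives all shears. ∎

### 5.3. From threshold systems to calendars

**Theorem 5.5.** *Assume (H). From a threshold system one can compute, in polynomial time, an economy, listed dates $t_1,\dots,t_\ell$ and rationals $\varepsilon,\eta>0$ with the following properties. For a profile, write $\theta_i=\bar\vartheta_c(t_i,S)$.*

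*(i) Each equilibrium determines a point $x$ such that $(x,\theta)$ is a solution.*

*(ii) For each stable point $x^*$, exactly one equilibrium has $|x-x^*|\le1/20$.*

*(iii) In equilibrium, $\sum_tn_t\le2^{-\ell}\eta$ if $\theta=0$, and $\sum_tn_t\ge\eta$ if some $\theta_i=1$.*

*(iv) In every $\varepsilon$-equilibrium, $\theta$ is within $1/20$ of the second component of a solution.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 4.1.* Part (a) and the first claim of (b) follow from Proposition 5.3(i), using parts (iv) and (i) of Theorem 5.5 respectively. By Proposition 3.1, polynomially many digits of $v_0$ yield the equilibrium mobility within $1/3$ at all listed dates. This proves the second claim of (b).

Now apply Theorem 5.5 to the system of Proposition 5.3(ii). If the circuit is unsatisfiable, every equilibrium has $\theta=0$ and hence $|x-x^0|\le1/20$, so there is exactly one equilibrium. If the circuit has $N\ge1$ satisfying assignments, there are at least $N+1$ equilibria, and one of them has some $\theta_i=1$.

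This proves the hardness claim in (c), and a constantly true circuit on $n$ inputs gives more than $2^n$ equilibria. Part (d) follows from Theorem 5.5(iii), since this system has at least as many tests as the circuit has inputs. ∎

## 6. The limits of the lower bound

Theorem 4.1 is a worst-case statement. In our economies, $A_1^k/A_0^k$ and $P_1/P_0$ are exponentially small, so mobility responds very sharply to risk. New infections are also exponentially small, and the calendar must be specified to many digits. We do not claim hardness at the values of $A_i^k$ and $P_i$ that Fabbri et al. estimate for Italy. Their calibrated function $1-e^{-g(x_1+x_2+x_3)}$ vanishes at the origin and is not covered either. Our assumption $\phi>0$ is the one made in their theoretical sections.

Part (a) uses an exponentially small $\varepsilon$, while parts (b)–(d) concern exact equilibria. A very small $\varepsilon$ is to be expected in (a). If utilities and their derivatives are bounded by a constant, only $O(\log(1/\varepsilon))$ dates matter, and a grid search finds an $\varepsilon$-equilibrium among $\exp(O(\log^2(1/\varepsilon)))$ candidates.

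## 7. Concluding remarks

For calendars of restrictions, the recursion of Fabbri et al. is always well defined. It yields a polynomial-time algorithm when activity is constant or nobody dies. Under (H), no method finds equilibria in polynomial time for all economies unless every PPAD problem can be solved in polynomial time. Likewise, no polynomial-time criterion characterizes uniqueness unless P = NP.

General guarantees therefore need further assumptions on the economy. We leave open whether it is enough to fix the returns to mobility and let only the calendar vary.

## Appendix A. Proofs

**Theorem A.1** (Chen and Deng, 2009). *Let $L=2^n$, and let a circuit color $\{0,\dots,L-1\}^2$ with colors $1,2,3$. Suppose that points with first coordinate $0$ have color $1$, the other points with second coordinate $0$ have color $2$, and the remaining boundary points have color $3$. Finding a unit square whose corners carry all three colors is PPAD-complete.*

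### Proof of Theorem 4.2

If $\pi_D=0$, the terms $z_t$ add the same amount to the payoff of every strategy. So in both cases we may assume that $\phi$ is constant. Choose $B\ge1$ of polynomial length with $|u|\le\rho B$, and the least $T$ with $4B\delta^T\le\varepsilon/2$.

Compute $v_t(I)$ and $v_t(R)$ backward from the value zero at date $T$. They do not depend on the epidemic and lie in $[-B,B]$. Run the recursion of Proposition 3.1 from these $v_0(I),v_0(R)$ and from $v_0(S)=w$. It reproduces $v_t(I)$ and $v_t(R)$. Let $F(w)=v_T(S)$.

The equation for $S$ in (4) can be written as

$$v_t(S)=\max_\vartheta\big\{u+\delta(1-\tau_t)v_{t+1}(S)+\delta\tau_tv_{t+1}(I)\big\}.$$

Thus $v_{t+1}(S)\le B$ implies $v_t(S)\le B$, and so $F(B+1)>B$. In the same way, $F(-B-1)<-B$.

Now bisect the interval $[-B-1,B+1]$. Evaluate $F$ at the midpoint within $B/4$. Stop if the estimate has modulus at most $B/2$, and otherwise use its sign. By the Lipschitz bound of Proposition 3.1, this stops after polynomially many rounds, at a point with $|F(w)|\le B$.

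The resulting profile, extended by zero, is optimal against itself in the $T$-period problem with terminal reward $v_T$. For every strategy, the payoff in that problem differs from the true payoff by at most $2B\delta^T$. So the profile is an $\varepsilon/2$-equilibrium. Payoffs are $2^{\mathrm{poly}}$-Lipschitz in its entries, and rounding to polynomially many digits gives an $\varepsilon$-equilibrium. ∎

### Proof of Lemma 5.1

For integers $c\ge0$ and $s$, the *instruction* $\langle x_1\ge c:\ x_2+s\rangle$ is the map

$$x\mapsto\Big(x_1,\ x_2+s\big[15(x_1-c)+\tfrac12\big]_0^1\Big).$$

It is a composition of two shears. We also allow the coordinates to be exchanged.

Every instruction fixes $(-\infty,-1/30]^2$ pointwise. On a regular point, it adds $s$ exactly when the stated condition holds, and it preserves fractional parts. We may therefore follow integer parts only.

Suppose it is known that $0\le x_2<B$. Then $\langle x_1\ge c:\ x_2+B\rangle$ followed by $\langle x_2\ge B:\ x_1+s\rangle$ performs the *move*

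$$\text{if }x_1\ge c,\text{ add }(s,B).$$

Afterwards $0\le x_2<2B$. There is a symmetric move with the coordinates exchanged.

*Stage 1.* For $i=1,\dots,n$, use the move "if $x_1\ge2^{n-i}$, add $(-2^{n-i},2^{n+i-1})$". At the end $x_1=0$, and the $2n$ binary digits of $x_2$ are the input bits in a known order.

*Stage 2.* Write $\neg F$ as a circuit with nodes $1,\dots,N$ in topological order. Node $j\le2n$ is the digit of $x_2$ of weight $2^{j-1}$. The other nodes are NOR gates with two incoming wires, and the output is the gate $N$. Put $G_j=3^{N-j}$, so that $2\sum_{k>j}G_k<G_j$.

For $j=2n,\dots,1$, use the symmetric move "if $x_2\ge2^{j-1}$, add $(G_j,-2^{j-1})$". It is valid because $0\le x_1<G_j$ beforehand. At the end $x_2=0$.

*Stage 3.* We treat the nodes $j=1,\dots,N-1$ in order. Before node $j$ is treated, we maintain

$$x_1=\sum_{k\ge j}d_kG_k.$$

For an input node $k$, the digit $d_k$ is its value. For a gate $k$, it is the number of wires entering $k$ from true nodes numbered below $j$. Stage 2 establishes this for $j=1$.

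The moves of this stage use $B=1,2,4,\dots$ in succession, and we describe only their effect on $x_1$. Let $E_j$ be the sum of $G_k$ over all wires $j\to k$.

1. If $x_1\ge2G_j$, add $-G_j$.
2. For an input node: if $x_1\ge G_j$, add $E_j-G_j$.
3. For a gate: if $x_1\ge G_j$, add $-E_j-G_j$. Then apply $\langle x_2\ge0:\ x_1+E_j\rangle$, whose condition always holds.

These operations remove the digit $d_j$, and they add $E_j$ exactly when node $j$ is true. So the invariant is preserved.

At the end the integer part of $x_1$ is $d_N$, which is positive exactly when $F$ is true. Let $H$ be the composition of all the instructions. Then $f=30(H_1-1)$ has both properties, and all constants have polynomial length. ∎

### Proof of Proposition 5.3

(i) Take an instance of Theorem A.1. Extend the coloring to the points $(a,a')\in\mathbb Z^2$ outside the grid: use color $1$ if $a\le0$, color $2$ if $a>0$ and $a'\le0$, and color $3$ otherwise. Unit squares to the left of the grid have only color $1$. Those below it lack color $3$, those to its right lack color $1$, and those above it lack color $2$. So no new three-colored square appears.

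The *samples* of $x$ are the points $x+(j/12,j/12)$ for $j=0,\dots,11$. Since $1/12>2/30$, at most two samples are not regular. The cells of all samples are corners of one unit square.

Apply Lemma 5.1, translated to $[-16L,16L)^2$, to obtain the following tests on the cell of each sample:

- "the color is $1$", with weight $(L,0)$;
- "the color is $2$", with weight $(0,L)$;
- two copies of "the color is not $3$", with weights $(L,0)$ and $(0,L)$;
- one test for each binary digit of the translated cell.

The digit tests receive weights whose norms, summed over all samples, are at most $1/2$. Put $x^0=(-12L,-12L)$.

Every solution has $|x|\le12L+1$, so all its samples lie in the domain of the tests. Let $N_1,N_2,N_3$ count the regular samples of each color. Then

$$\big|x-L(N_1-N_3,\ N_2-N_3)\big|\le2L+1.$$

If $N_1>0$, then $x_1<L-1$, and so $N_1\le N_3+2$. If $N_2>0$, then likewise $N_2\le N_3+2$. If $N_3>0$, then $x_1,x_2>0$, and so $N_3\le N_1+2$ and $N_3\le N_2+2$. Each of these inequalities is trivial when its left side is zero, so all of them hold.

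If some count were zero, the total would be at most $6$. But the total is at least $10$. Hence the cells of the samples are corners of a three-colored square.

Rounding the approximate $\theta$ gives twelve candidate cells, and the candidates of regular samples are correct. Checking the four squares at each candidate solves the instance.

(ii) Let the circuit be $C$, with inputs $a\in\{0,\dots,L-1\}$ and $L=2^n\ge4$. Put $x^0=(-L,-1/2)$, and use the samples $x+(j/4,0)$ for $j=0,\dots,3$. To each sample apply $\langle x_1\ge0:\ x_2+1\rangle$, followed by the tests of Lemma 5.1 for these properties of a cell $(a,a')$:

- "$C(a)$ is true", with weight $\frac14(L+\frac18,\,0)$;
- "$C(a)$ is true and digit $i$ of $a$ is $1$", with weight $\frac14(2^i,0)$, for $0\le i<n$.

In any solution, $|x_2+1/2|\le1/20$ and all samples have first coordinate below $L$. At most one sample is not regular.

A sample with first coordinate at most $-1/30$ is fixed by the instruction, and all its tests are at most $-1$ by Lemma 5.1(ii). A regular sample with positive first coordinate is moved to a cell $(a,0)$ and is tested correctly.

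It follows that $x^0$ is stable with $\theta^*=0$. For each satisfying $a$, the point $(a+\frac18,-\frac12)$ is also stable, since $1/8-1/20>1/30$. Its vector $\theta^*$ is nonzero and determines $a$.

Suppose that $C$ is unsatisfiable. Only the irregular sample can contribute to $\sum_i\theta_iw_i$, and its weights total less than $L/2$. So $x_1\le-L/2+1/20$. Then every sample has first coordinate below $-1$, and $\theta=0$. ∎

### Proof of Theorem 5.5

**Step 1: the horizon and a reference path.** Let $N_0$ bound the number of steps needed for items 1, 2 and 4 of Step 2 below. By Lemma 5.4, we can take $N_0$ linear in the number of tests and shears, whatever the coefficients. Take the least integer $\Delta\ge1$ with $q^\Delta\sum_i|w_i|\le1/40$, and put

$$T=2(N_0+\Delta+7),\qquad K=1+\sum_i|w_i|.$$

Let $\bar I_t=q^tI_0$ and $\bar R_t$ solve (2) with no new infections. Put $\bar z_t=\ln\phi(0,0,\bar R_t)$ for $t\le T+2$, and $\bar z_t=\ln\phi(0,0,0)$ afterwards. For a bounded sequence $z$, define

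$$(\mathcal Lz)_t=\frac{\pi_D}{\pi}\sum_{s\ge t}\delta^{s-t}(1-q^{s-t})z_s.$$

Then

$$(\mathcal Lz)_{t-1}=\omega(\mathcal Lz)_t-\delta^2q(\mathcal Lz)_{t+1}+\delta\pi_Dz_t.\tag{7}$$

Set

$$\bar\xi=\mathcal L(\bar z-M),\qquad \kappa_t=S_0\,\partial_1\ln\phi(0,0,\bar R_t),\qquad \kappa=\partial_3\ln\phi(0,0,\bar R_{T+2}).$$

By (H), these numbers lie between positive constants that depend only on the environment. Define also

$$\bar r_t=\bar I_t\bar\xi_{t+1},\qquad \lambda_t=\frac{\omega^{1-t}}{\delta\pi_D\kappa_t},\qquad a_t=\bar I_t\,\omega^{-t-1}\quad(t<T),$$

$$a_T=\frac{\bar I_T\,\delta\pi_D\pi_R\kappa}{\pi},\qquad a_{T+1}=q^{T/2}\bar\xi_{T+2},\qquad \chi=\frac{q^{T/2-1}\bar\xi_{T+1}}{a_T}-q^{T/2+1}.$$

Note that $\chi>-1$.

**Step 2: the program.** For $|X|\le K$, put $x=x^0+X$. We construct functions $y_t(X)$ with $y_{T+2}=y_{T+1}=0$ and

$$y_{t-1}=y_t-by_{t+1}+g_t-e_t,\qquad 0\le t\le T+1,\tag{8}$$

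where $g_t(X)\ge0$ and the $e_t$ are constants. With $\bar c=(3+\chi)K$, start with

$$g_{T+1}=\bar c-X_2,\qquad g_T=\bar c-X_1-\chi X_2,\qquad e_T=e_{T+1}=\bar c.$$

This gives $(y_{T-1},y_T)=-U_{1+\chi}X$.

For $t<T$ we take $g_t=k_t(c_t-y_{t+1})^+$. The passage from the state $(y_t,y_{t+1})$ to $(y_{t-1},y_t)$ is then a step. Going backward from date $T-1$, we choose the steps to realize the following maps.

1. Apply $W^3=-\mathrm{Id}$, then $U_{-1-\chi}$, then the translation by $x^0$. The state is now a positive multiple of $x$.
2. For each test $f_i=aH_1+a'$ whose weight is a multiple of $(0,1)$, apply $H$ and the translation by $(a'/a,0)$. Then apply $Q$ if $a<0$, or $Q^3$ if $a>0$. Call the current date $t_i$, and then undo these maps.
3. Repeat $W^6=\mathrm{Id}$ until the date is at most $T/2-\Delta$.
4. Treat the remaining tests as in item 2.
5. Use $W$ at all remaining dates.

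The choice of $T$ leaves enough room. Since $X$ is bounded, every step can be written in the first form of (6). The dates $t_i$ are distinct, and

$$y_{t_i+1}=-\Lambda_if_i(x)\qquad\text{for constants }\Lambda_i>0.\tag{9}$$

The tests in item 2 have $t_i\ge T/2+\Delta$. For them put $h_{t_i}=|w_i|q^{t_i-T/2}$. The tests in item 4 have $t_i\le T/2-\Delta$. For them put $h_{t_i}=|w_i|$. Put $h_t=0$ at all other dates. In both cases,

$$\big|h_{t_i}\,(1,q^{T/2-t_i})-w_i\big|\le q^\Delta|w_i|.\tag{10}$$

Finally, define constants by $o_{T+2}=o_{T+1}=0$ and $o_{t-1}=o_t-bo_{t+1}+e_t$.

All the constants introduced so far can be approximated in polynomial time. These constants and the functions $y_t,g_t$ are bounded by $2^{\mathrm{poly}}$, where the polynomial is in the size of the threshold system. The same bound holds for the reciprocals of $\bar I_t,\bar r_t,a_t,\lambda_t,k_t,\Lambda_i$ and $h_{t_i}$.

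We now introduce a small parameter $\sigma$. The notation $O(\sigma^j)$ means a quantity bounded by $C\sigma^j$, where $C\le2^{\mathrm{poly}}$ does not depend on $\sigma$. A product of polynomially many such constants is again such a constant. We take $\sigma=2^{-N}$, with $N$ a sufficiently large polynomial in the size.

**Step 3: the economy.** Put

$$A_0^k=P_0=1,\qquad A_1^k=\alpha_p=\sigma^5,\qquad P_1=\alpha_c=\sigma^3.$$

For $j\in\{p,c\}$ and each date, we choose a mobility $\iota_j(t)$ for the infected and a threshold $\Theta_j(t)$ for the susceptible. The costs are

$$\gamma_j(t,I)=\frac{\alpha_j}{1+\alpha_j\iota_j(t)},\qquad \gamma_j(t,S)=\alpha_j-\delta\beta_j\iota_j(t)\Theta_j(t).$$

We set $\gamma_j(t,R)=\alpha_j/2$ if $\iota_j(t)>0$ or $(j,t)=(p,T+2)$, and $\gamma_j(t,R)=\alpha_j$ otherwise.

For production, take $\iota_p(t)=\alpha_p^2s_t/(\delta\beta_p)$, where

$$\begin{aligned}
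s_t&=\lambda_tk_t/a_t, & \Theta_p(t)&=\bar r_t+\sigma a_t(c_t+o_{t+1}) && (t<T),\\
s_t&=\sigma^{-3}\lambda_t/a_t, & \Theta_p(t)&=\bar r_t+\sigma^4a_t\bar c && (t=T,\,T+1).
\end{aligned}$$

For consumption, at dates $t<T$, take

$$\iota_c(t)=\frac{\sigma^4h_t}{\beta_cS_0\bar I_t},\qquad\Theta_c(t)=\bar r_t+\sigma a_to_{t+1}.$$

All other $\iota_j(t)$ are zero. Thus $\iota_p=O(\sigma^7)$ and $\iota_c=O(\sigma^4)$.

For small $\sigma$, whenever $\iota_j>0$ we have $\alpha_j^2<\delta\beta_j\Theta_j$ and $\delta\beta_j\iota_j\Theta_j<\alpha_j/2$. Since $\gamma_j(t,I)\ge\alpha_j-\alpha_j^2\iota_j$, the ranking (3) follows.

Where $\iota_j>0$, we round $\gamma_j(t,I)$ and $\gamma_j(t,S)$ to rationals within $\sigma^{40}$. This amounts to changing $\iota_j$ by $O(\sigma^{30})$ and $\Theta_j$ by $O(\sigma^{20})$. The two strict inequalities persist, and the changes are absorbed by every error term below.

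By (5), the best reply of the infected is $\iota_j(t)$. The production mobility of the recovered is $1$ through date $T+2$ and $0$ afterwards. With $r_t=I_t\xi_{t+1}$, the best reply of the susceptible is

$$\vartheta_j(t,S)=\psi_j\!\left(\frac{\delta\beta_j\iota_j(t)}{\alpha_j^2}\big(\Theta_j(t)-r_t\big)\right).\tag{11}$$

Here $\psi_j(w)$ equals $0$ for $w\le0$, equals $1$ for $w\ge1$, and equals $[w/(1-\alpha_jw)]_0^1$ in between. It is $4$-Lipschitz and differs from $[w]_0^1$ by at most $2\alpha_j$. From date $T+3$ on, nobody moves in equilibrium.

**Step 4: a finite-dimensional fixed point problem.** Let

$$\mathcal N=\big\{n=(n_0,\dots,n_{T+1}):\ 0\le n_t\le\sigma^4h_t+\sigma^6\big\},\qquad X(n)=\sigma^{-4}\sum_tn_t\,(1,q^{T/2-t}).$$

On $\mathcal N$ we have $|X(n)|\le\sum_i|w_i|+O(\sigma^2)\le K$. Put $x(n)=x^0+X(n)$.

Consider any profile in which the infected choose within $\sigma^7$ of $\iota$ through date $T+1$. It has $n_t=O(\sigma^4)$, so its population shares are within $O(\sigma^4)$ of the reference path. Therefore

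$$n_t=\sigma^4h_t\,\bar\vartheta_c(t,S)+O(\sigma^7),\tag{12}$$

and its infection path lies in $\mathcal N$.

Given $n\in\mathcal N$, compute the shares from (2). At date $T+3$, start from the values of an economy in which nobody moves. Solve (4) backward, using best replies as the profile. This is explicit, because $v_{t+1}$ determines the choices at date $t$, which determine $z_t$ and then $v_t$. Call the resulting profile $\vartheta[n]$, and set

$$\Phi(n)_t=S_tI_t\sum_j\beta_j\iota_j(t)\,\vartheta_j[n](t,S).$$

The estimate (12) also holds for $\Phi(n)$, with $\vartheta[n]$ in place of $\bar\vartheta$. So $\Phi$ maps $\mathcal N$ into itself. By Section 3, equilibria correspond one-to-one to fixed points of $\Phi$.

**Step 5: the economy follows the program.** Fix any $n\in\mathcal N$. Write $X=X(n)$ and $d_t=\xi_t-\bar\xi_t$.

The values are bounded by $\sup|u|/\rho=O(1)$. Hence $m_t(k)=O(\sigma^3)$ at every date. For $t\ge T$ there is no consumption mobility, and $m_t(k)=O(\sigma^5)$.

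An agent infected at date $t$ is dead at date $s$ with probability $(\pi_D/\pi)(1-q^{s-t})$. Summing (4) therefore gives

$$d_t=\big(\mathcal L(z-\bar z)\big)_t+\begin{cases}O(\sigma^3),&t<T,\\ O(\sigma^5),&t\ge T.\end{cases}\tag{13}$$

Taylor's formula gives

$$z_t-\bar z_t=\kappa_t\vartheta_p(t,S)+O\big(\vartheta_p(t,S)^2+\sigma^4\big),\qquad t\le T+1.\tag{14}$$

It also gives $z_{T+2}-\bar z_{T+2}=\kappa(R_{T+2}-\bar R_{T+2})+O(\sigma^8)$. At later dates $z_t=\bar z_t$.

We first treat the dates $T$ and $T+1$. Solving (2),

$$I_t-\bar I_t=\sigma^4q^{t-1-T/2}X_2+O(\sigma^6)\qquad(t=T,\,T+1),$$

$$R_{T+2}-\bar R_{T+2}=\sigma^4\frac{\pi_R}{\pi}\big(X_1-q^{T/2+1}X_2\big).$$

By (13),

$$d_{T+2}=O(\sigma^5),\qquad d_{T+1}=\delta\pi_D\kappa\,(R_{T+2}-\bar R_{T+2})+O(\sigma^5).$$

The definitions of $a_T$, $a_{T+1}$ and $\chi$ now give

$$r_{T+1}-\bar r_{T+1}=\sigma^4a_{T+1}X_2+O(\sigma^5),\qquad r_T-\bar r_T=\sigma^4a_T(X_1+\chi X_2)+O(\sigma^5).$$

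Substituting in (11), and using $0\le\sigma\lambda_tg_t<1$, we obtain for $t=T$ and $t=T+1$

$$\vartheta_p(t,S)=\sigma\lambda_tg_t+O(\sigma^2).\tag{15}$$

We now prove by backward induction that (15) holds for all $t\le T+1$, and that

$$d_t=\sigma\omega^{-t}(y_t+o_t)+O(\sigma^2),\qquad 0\le t\le T+2.\tag{16}$$

Equation (16) holds at $T+1$ and $T+2$, where $y_t=o_t=0$ and $d_t=O(\sigma^4)$. Suppose it holds at $t$ and $t+1$. If $t<T$, then

$$r_t=\bar r_t+\sigma a_t(y_{t+1}+o_{t+1})+O(\sigma^2).\tag{17}$$

The argument of $\psi_p$ in (11) is then $\sigma\lambda_tk_t(c_t-y_{t+1})+O(\sigma^2)$, which proves (15) at $t$. For $t=T$ and $t=T+1$, (15) is already known. For $t\ge1$, combining (7), (13), (14) and (15) gives

$$\begin{aligned}
d_{t-1}&=\omega d_t-\delta^2q\,d_{t+1}+\sigma\,\delta\pi_D\kappa_t\lambda_tg_t+O(\sigma^2)\\
&=\sigma\omega^{1-t}\big(y_t+o_t-b(y_{t+1}+o_{t+1})+g_t\big)+O(\sigma^2).
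\end{aligned}$$

By (8) and the definition of $o_{t-1}$, this is (16) at $t-1$. Each date multiplies the error constant by at most $2^{\mathrm{poly}}$, so the induction is complete.

By (9) and (17), the argument of $\psi_c$ at date $t=t_i$ is

$$\sigma^{-1}\,\frac{\delta h_ta_t}{S_0\bar I_t}\,\big(\Lambda_if_i(x(n))+O(\sigma)\big).$$

Write $\theta_i[n]=\vartheta_c[n](t_i,S)$. For small $\sigma$, we conclude that

$$f_i(x(n))\ge1\Rightarrow\theta_i[n]=1,\qquad f_i(x(n))\le-1\Rightarrow\theta_i[n]=0.\tag{18}$$

Moreover, (10) and (12) give

$$\Big|X(\Phi(n))-\sum_i\theta_i[n]w_i\Big|\le\frac1{40}+O(\sigma^3)\le\frac1{30}.\tag{19}$$

**Step 6: exact equilibria.** At a fixed point of $\Phi$, (18) and (19) prove (i) with $x=x(n)$. There are no infections after date $T+1$, so (12) proves (iii) with $\eta=\frac12\sigma^4\min_ih_{t_i}$.

For (ii), let $x^*$ be stable and put

$$\mathcal N^*=\{n\in\mathcal N:\ |x(n)-x^*|\le1/20\}.$$

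This set is closed. By (10), it contains the path with $n_{t_i}=\sigma^4h_{t_i}\theta_i^*$ and zeros elsewhere. On $\mathcal N^*$ we have $\theta[n]=\theta^*$ by (18), so $\Phi(\mathcal N^*)\subseteq\mathcal N^*$ by (19).

We show that $\Phi$ is a contraction on $\mathcal N^*$. The shares are $O(1)$-Lipschitz in $n$. The term $m_t(S)$ is $O(1)$-Lipschitz in the shares and in $v_{t+1}$, being a maximum of such functions. By (11), $\vartheta_p(t,S)$ is Lipschitz in the same variables, with constant $O(\sigma^{-3})$ at the dates $T$ and $T+1$ and $O(1)$ at all other dates. The same bounds follow for $z_t$ and $v_t$.

Composing over the dates, each $\vartheta_p[n](t,S)$ is $O(\sigma^{-6})$-Lipschitz in $n$. Consumption mobility is constant on $\mathcal N^*$. Since $\iota_c=O(\sigma^4)$ and $\iota_p=O(\sigma^7)$, the Lipschitz constant of $\Phi$ on $\mathcal N^*$ is

$$O(\sigma^4)+O(\sigma^7)\,O(\sigma^{-6})=O(\sigma)<1.$$

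So $\Phi$ has exactly one fixed point in $\mathcal N^*$, which proves (ii).

**Step 7: approximate equilibria.** Put

$$\zeta=\sigma^{10(T+5)},\qquad p_0=\min(q,\,1-\beta_p-\beta_c).$$

Take the least $T'$ with $\delta^{T'-T-3}\le\zeta$, and let

$$\varepsilon=(\delta p_0)^{T'}\alpha_p^2\zeta^2/8.$$

This number has polynomial length.

Consider an $\varepsilon$-equilibrium. An agent's loss from following it is the expected discounted sum of the one-period losses in (4). The agent keeps their initial status until date $t$ with probability at least $p_0^t$. The objective defining $m_t(k)$ is strongly concave with modulus at least $\alpha_p^2/4$, so a choice at distance $d$ from the best reply loses at least $\alpha_p^2d^2/8$. Hence every choice through date $T'$ is within $\zeta$ of the best reply. In particular, the infection path $n$ through date $T+1$ lies in $\mathcal N$.

For $T+3\le t\le T'$, the infected and the recovered therefore move at most $\zeta$. By (5), the susceptible move at most $O(\sigma^{-10}\zeta)$. Dates after $T'$ contribute $O(\zeta)$ to the values at date $T+3$. So $v_{T+3}$ is within $O(\sigma^{-10}\zeta)$ of the starting value used in Step 4.

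Through date $T+2$, the shares are exactly those determined by $n$. Each of the $T+3$ backward stages is $O(\sigma^{-10})$-Lipschitz in $v_{t+1}$ and in the deviations from best replies. Through that date, the profile thus differs from $\vartheta[n]$ by

$$O\big(\sigma^{-10(T+4)}\zeta\big)=O(\sigma^{10}).$$

It follows that $n=\Phi(n)+O(\sigma^{10})$. By (18) and (19), the pair $(x(n),\theta[n])$ is a solution. The vector $\theta$ of the profile is within $O(\sigma^{10})\le1/20$ of $\theta[n]$, which proves (iv). ∎
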